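# Certified Tuning of the Gaussian Kernel Width Takes $n^{1/4}$ Trainings, and Grid Search Takes $n^{1/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularization parameter of a convex classifier can be tuned, with a guarantee on the validation error, by a number of trainings that depends on neither the sample size $n$ nor the dimension $d$. We show that this property does not extend to the width of the Gaussian kernel, and we determine the cost up to logarithmic factors. To compete with the best width at normalized margin $\rho$, an adaptive search needs order $\min\{d^{1/2},n^{1/4}\}/\rho$ trainings, while grid search and random search need order $\min\{d^{1/2},n^{1/2}\}/\rho$. The lower bounds hold for the hinge loss with inputs in the unit ball. The matching upper bounds hold for every convex Lipschitz loss. They rest on new validation error lower bounds that are computed from the trained classifiers alone.

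## 1 Introduction

A Gaussian kernel SVM has two hyper-parameters, the regularization parameter $C$ and the width parameter $\gamma$. They are usually tuned in the same way, on logarithmic grids of similar resolution.

For $C$, this practice is supported by the work of Shibagaki, Suzuki, Karasuyama and Takeuchi [1]. From one solution they obtain a lower bound of the validation error at every other $C$. Their bound implies that $O(1/\rho)$ values per octave capture every prediction made with normalized margin $\rho$, whatever the data, the kernel and the convex loss. They leave the extension to further hyper-parameters open.

In this paper we determine how far such a guarantee extends to $\gamma$. The table gives the worst-case number of trainings per octave, for inputs in the unit ball and $C$ at most polynomial in $n$. The lower bounds hold for $\rho$ between $1/\min\{d^{1/2},n^{1/4}\}$ and a small constant.

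| Parameter | Grid or random search | Adaptive search |
|---|---|---|
| $C$ (follows from [1]) | $O(1/\rho)$ | $O(1/\rho)$ |
| $\gamma$ | $\tilde\Theta(\min\{d^{1/2},n^{1/2}\}/\rho)$ | $\tilde\Theta(\min\{d^{1/2},n^{1/4}\}/\rho)$ |
| $\gamma$, training inputs of equal norm | $\tilde O(1/\rho)$ | $\tilde O(1/\rho)$ |

Thus the width is polynomially harder to tune than the regularization parameter, and the difficulty comes from differences between the norms of the inputs.

Our main contribution is the exponent $1/4$. In high dimension a normalized classifier can move at speed $\sqrt n$ as $\gamma$ changes, which defeats every coarser grid. However, because the loss is a sum over instances, a potential function bounds the integral of the *squared* speed by about $\sqrt n$ as well. A bisection algorithm exploits this, and an explicit SVM shows that no search can do better.

**Related works.** The ball that underlies [1] appears in Suzuki et al. [2], who also combine two solutions. Ndiaye et al. [3] analyze the size of safe grids for the regularization parameter. These works keep the kernel fixed.

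The closest work on kernel parameters is that of Giesen, Laue and Wieschollek [4]. Their approximate paths control the objective value, and the complexity is expressed in the tolerance, with problem-dependent constants. Kernel path and kernel error path algorithms [5, 6] follow changes of the active set. The stability bounds of [7] cover changes of the kernel, with constants that grow polynomially as the regularization weakens. Meyer and Musco [8] discretize length-scales for one-dimensional regression. To our knowledge, the dependence on $n$ and $d$ in the table is new in both directions. Known negative results concern the number of bends of an exact path [9] or the running time of tuning [10], and do not count trainings at a fixed margin.

We borrow four tools:

- the Taylor feature map of the Gaussian kernel (see [11]);
- a trace and rank inequality, related to Vybíral's variant of Schur's product theorem [12];
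- the linear limit of the Gaussian SVM, due to Keerthi and Lin [13];
- mutually unbiased bases [14].

## 2 Problem Setup

The training set $\{(x_i,y_i)\}$ has at most $n$ instances, and the validation set $\{(x'_i,y'_i)\}$ has $n'$ instances. Labels are $\pm1$, and all inputs lie in the ball of radius $R\ge1$ around the origin of $\mathbb R^d$. The kernel is $k_\gamma(x,x')=\exp(-\gamma\|x-x'\|^2)$, and we call $\gamma$ the width. We take $\gamma\in[1,2]$. Any other octave reduces to this one by rescaling the inputs.

All widths share the feature space $\mathcal F=\bigoplus_{m\ge0}(\mathbb R^d)^{\otimes m}$. Put
$$\psi_\gamma(x)=\Big(\sqrt{(2\gamma)^m/m!}\;x^{\otimes m}\Big)_{m\ge0},\qquad \phi_\gamma(x)=e^{-\gamma\|x\|^2}\psi_\gamma(x).$$
Then $\langle\phi_\gamma(x),\phi_{\gamma'}(x')\rangle=\exp(-\|\sqrt\gamma x-\sqrt{\gamma'}x'\|^2)$. In particular $\phi_\gamma$ is a feature map of $k_\gamma$, and for $\|x\|\le R$,
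$$\|\phi_\gamma(x)\|=1,\qquad \|\phi_\gamma(x)-\phi_{\gamma'}(x)\|\le R|\gamma-\gamma'|.\tag{1}$$

For a fixed $C>0$ we study the kernelized problem of [1],
$$w_\gamma=\arg\min_{w\in\mathcal F}\ \frac12\|w\|^2+C\sum_i\ell\big(y_i,\langle w,\phi_\gamma(x_i)\rangle\big),\qquad f_\gamma(x)=\langle w_\gamma,\phi_\gamma(x)\rangle .$$
Each $\ell_i=\ell(y_i,\cdot)$ is convex and 1-Lipschitz, as the hinge, Huber hinge and logistic losses are. By optimality,
$$w_\gamma=\sum_i\mu_i(\gamma)\phi_\gamma(x_i),\qquad -\mu_i(\gamma)/C\in\partial\ell_i(f_\gamma(x_i)),\qquad |\mu_i(\gamma)|\le C.\tag{2}$$
We fix one such $\mu(\gamma)$ for each $\gamma$.

Let $B_\gamma=\max\{\|w_\gamma\|,1/n\}$, where the floor avoids normalizing by a vanishing norm. The validation error at margin $\rho\in[0,1]$ is
$$E_v^\rho(\gamma)=\frac1{n'}\sum_iI\big(y'_if_\gamma(x'_i)<\rho B_\gamma\big),$$
and $E_v=E^0_v$ is the ordinary validation error. A width $\gamma$ is **$(\varepsilon,\rho)$-approximate** if
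$$E_v(\gamma)\le\min_{\gamma'\in[1,2]}E_v^\rho(\gamma')+\varepsilon .$$
The notion in [1] is the case $\rho=0$, so our lower bounds apply to it too. Conversely, a $(0,\rho)$-approximate width is $\varepsilon$-approximate in the sense of [1] if, at a best width, at most a fraction $\varepsilon$ of the normalized margins lie in $[0,\rho)$.

A *training* submits a width $\gamma$ and returns $w_\gamma$, or equivalently its distinct support vectors and their coefficients. We consider two ways of finding an approximate width.

- **Problem 1 (grid or random search).** A list of widths is chosen independently of the data, possibly at random, and one of them is returned.
- **Problem 2 (adaptive search).** The search knows $n,d,R,C,\ell,\rho$ and the validation set. It accesses the training set through adaptively chosen trainings, may be randomized, and may return any width.

Throughout, implicit constants are absolute, and
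$$D=\min\{d,n\},\qquad \kappa=\min\{d^{1/2},n^{1/4}\},\qquad K=\big\lceil32R^2+2\ln(n^2(1+C))\big\rceil .$$

## 3 Validation error lower bounds as a function of kernel width

As in [1], we first bound the scores and then count the validation instances that are certainly misclassified.

### 3.1 Score bounds

The first bound uses one solution.

**Lemma 1.** *If $|\gamma'-\gamma|\le1/(4K\sqrt D)$ and $\|x\|\le R$, then*
$$|f_{\gamma'}(x)-f_\gamma(x)|\le46K\sqrt D\,|\gamma'-\gamma|\,B_\gamma .$$
*If all training inputs have the same norm, the same holds with $D$ replaced by 1.*

To use two solutions, define
$$Q(\gamma,\gamma')=\sum_i\mu_i(\gamma)f_{\gamma'}(x_i)+\sum_i\mu_i(\gamma')f_\gamma(x_i)-2\langle w_\gamma,w_{\gamma'}\rangle .$$
This quantity is computed by kernel evaluations between the two sets of support vectors. Divided by the length of the interval, it is nearly additive.

**Lemma 2.** *We have $Q(\gamma,\gamma')\ge\|w_\gamma-w_{\gamma'}\|^2$. Moreover, let $\gamma_0<\dots<\gamma_T$, $H=\gamma_T-\gamma_0\le1/(4K)$ and $b\ge\max_tB_{\gamma_t}$. Then*
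$$\sum_{t=1}^T\frac{Q(\gamma_{t-1},\gamma_t)}{\gamma_t-\gamma_{t-1}}\ \le\ \frac{3Q(\gamma_0,\gamma_T)}{H}+400\sqrt nK^2Hb^2\ \le\ 320\sqrt nKb^2.\tag{3}$$

Both lemmas are proved in Appendix A. The first inequality in (3) gives a certificate for an interval. The second will limit how often that certificate can be weak.

**Lemma 3.** *Let $0<H=\gamma_1-\gamma_0\le1/(40n^{1/4}K)$, and put*
$$\Delta=4\sqrt{Q(\gamma_0,\gamma_1)}+41n^{1/4}KHB_{\gamma_0}.$$
*For all $\gamma\in[\gamma_0,\gamma_1]$ and $\|x\|\le R$, we have $\|w_\gamma-w_{\gamma_0}\|\le\Delta$ and $|f_\gamma(x)-f_{\gamma_0}(x)|\le\Delta$.*

*Proof.* Let $\xi$ be the supremum of $\|w_\gamma-w_{\gamma_0}\|$ over the interval, which is finite by (2). Apply Lemma 2 to $\gamma_0,\gamma,\gamma_1$ with $b=B_{\gamma_0}+\xi$. Keeping only the first term on the left gives
$$\xi^2\le3Q(\gamma_0,\gamma_1)+400\sqrt nK^2H^2(B_{\gamma_0}+\xi)^2.$$
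Since $20n^{1/4}KH\le1/2$, it follows that $\xi\le2\sqrt{3Q(\gamma_0,\gamma_1)}+40n^{1/4}KHB_{\gamma_0}$. By (1), a score changes by at most $\xi+RHB_{\gamma_0}\le\Delta$. ∎

### 3.2 Validation Error Bounds

Lemma 3 immediately gives the counterpart, for the width, of the lower bound in [1].

**Theorem 4.** *In the setting of Lemma 3, every $\gamma\in[\gamma_0,\gamma_1]$ satisfies*
$$E_v(\gamma)\ge\frac1{n'}\sum_iI\big(y_i'f_{\gamma_0}(x_i')<-\Delta\big).$$
*If $\Delta\le\rho B_{\gamma_0}/2$, then also $E_v^\rho(\gamma)\ge E_v(\gamma_0)$.*

For the second claim, note that $B_\gamma\ge B_{\gamma_0}-\Delta\ge B_{\gamma_0}/2$, so $\Delta\le\rho B_\gamma$. An instance misclassified at $\gamma_0$ therefore has $y_i'f_\gamma(x_i')<\rho B_\gamma$.

## 4 Algorithm

Let $0<\rho\le1$. Each of the two algorithms builds a list of widths without looking at the validation set, and returns the member with the smallest validation error.

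### 4.1 Problem 1: Grid search

**Theorem 5.** *A uniform grid of $O(K\sqrt D/\rho)$ widths contains a $(0,\rho)$-approximate width. If the training inputs have equal norms, $O(K/\rho)$ widths suffice.*

*Proof.* Use spacing at most $\rho/(46K\sqrt D)$, with $D=1$ in the second case. Apply Lemma 1 with $\gamma$ a minimizer of $E_v^\rho$ and $\gamma'$ the nearest grid point. ∎

### 4.2 Problem 2: Adaptive search

**Algorithm 1.**

1. Divide $[1,2]$ into $4K$ equal *segments*, and each segment into $\lceil41n^{1/4}/\rho\rceil$ equal intervals. Train at all endpoints.
2. While some current interval $[\gamma_0,\gamma_1]$ has $\sqrt{Q(\gamma_0,\gamma_1)}>\rho B_{\gamma_0}/16$, train at its midpoint and split it there.
3. Return the trained width with the smallest validation error.

**Theorem 6.** *Algorithm 1 returns a $(0,\rho)$-approximate width after $O(K^2n^{1/4}/\rho)$ trainings. Together with Theorem 5, $O(K^2\kappa/\rho)$ trainings suffice for Problem 2.*

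*Proof.* The initial intervals have length $h_0\le\rho/(164n^{1/4}K)$. At termination every interval therefore has $\Delta\le\rho B_{\gamma_0}/2$, and Theorem 4 gives correctness.

To count the splits, assign to an interval the power of two $b$ with $b/2<\max\{B_{\gamma_0},B_{\gamma_1}\}\le b$. Since $1/n\le B_\gamma\le n(1+C)$, at most $K$ values of $b$ occur.

Every split interval has $\sqrt Q>\rho b/64$. If $B_{\gamma_1}\le2B_{\gamma_0}$, this follows from the test in step 2. Otherwise $\sqrt Q\ge B_{\gamma_1}-B_{\gamma_0}>b/4$.

Fix a segment, a value $b$ and a length $h$. The split intervals with these data have disjoint interiors. Applying (3) to the sequence of their endpoints shows that their number is at most $320\cdot64^2\sqrt nKh/\rho^2$. The sum over $h=h_0,h_0/2,\dots$ is $O(n^{1/4}/\rho)$. There are at most $4K^2$ choices of segment and $b$, which proves both termination and the bound. ∎

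The two hyper-parameters can also be tuned jointly. At a fixed width, the ball in the proof of Lemma 1 of [1] gives $\|w_{C'}-w_C\|\le|C'/C-1|\,\|w_C\|$. Moving $C$ to a geometric grid of ratio $1+\rho/3$ therefore turns a normalized margin $\rho$ into at least $\rho/2$. It suffices to run Algorithm 1 with margin $\rho/2$ at each value on this grid.

## 5 Hard instances

We now show that neither algorithm can be improved by more than logarithmic factors. In this section the loss is the hinge loss, $R=1$, and $1/\kappa\le\rho\le\rho_0$ for a small absolute constant $\rho_0$. In particular, $n$ and $d$ are large. Both examples have $K=O(\log n)$.

**Results on problem 1.**

**Theorem 7.** *Let $\varepsilon<1/2$ and $C=1/(2n)$. A grid or random search that finds an $(\varepsilon,\rho)$-approximate width with probability at least $1/2$ on every instance uses $\Omega(\sqrt D/\rho)$ widths.*

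*Proof.* Let $m=\lfloor D/4\rfloor$ and $s=\lceil3\rho\sqrt m\rceil\le\sqrt m$. For $\gamma^*\in[1,2]$ put $a=(\ln2)/\gamma^*$, and let $\mathbf e_0,\dots,\mathbf e_{2m}$ be orthonormal. The validation set is $\{(\mathbf e_0,+1),(-\mathbf e_0,-1)\}$. The training set consists of

- $m$ copies of $(0,+1)$;
- the instances $(\sqrt a\,\mathbf e_i,-1)$ for $1\le i\le2m$;
- $s$ copies of each validation instance.

By (2), $|f_\gamma|\le1/2$, so $\mu_i=Cy_i$ for all $i$. With $A=m(1-2e^{-\gamma a})$, the two validation margins are
$$C\big(s(1-e^{-4\gamma})\pm e^{-\gamma}A\big),$$
and
$$\|w_\gamma\|^2=C^2\big(A^2+2m(1-e^{-2\gamma a})+2s^2(1-e^{-4\gamma})\big).$$
At $\gamma^*$ we have $A=0$ and $B_{\gamma^*}\le2C\sqrt m$, so $E_v^\rho(\gamma^*)=0$.

In general $|A|\ge m|\gamma-\gamma^*|/6$. Hence $E_v(\gamma)\ge1/2$ unless $|\gamma-\gamma^*|\le6e^2s/m=O(\rho/\sqrt D)$. For uniformly random $\gamma^*$, a list of $T$ widths meets this window with probability $O(T\rho/\sqrt D)$. ∎

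**Results on problem 2.** An adaptive search easily locates the single window above. The next example keeps the classifier moving throughout $[1,2]$.

**Theorem 8.** *There is a value $C\le n^{O(1)}$ such that the following hold for every $\varepsilon<1$.*

*(i) An adaptive search that finds an $(\varepsilon,\rho)$-approximate width with probability at least $1/2$ on every instance uses $\Omega(\kappa/\rho)$ trainings in the worst case.*

*(ii) There is a fixed training set such that any list containing an $(\varepsilon,\rho)$-approximate width for every validation set has $\Omega(\kappa/\rho)$ members.*

Part (ii) makes no assumption on how the training set is accessed.

The proof is in Appendix B. The training inputs lie on concentric shells, which enter the margin one after another as $\gamma$ increases. Between two consecutive entries, one coordinate of the classifier rises to order $\rho$ and falls back. An additional pair of training instances can respond to any one of these pulses, while leaving the solution exactly unchanged at widths away from that pulse.

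## 6 Conclusions and future works

Validation error lower bounds in the style of [1] exist for the Gaussian kernel width, but their cost necessarily grows with the dimension or the sample size. When $d\ge n$ and the margin is constant, adaptive search needs about the square root of the number of trainings that a grid needs.

Several questions remain. Our bounds differ by a factor $K$ for grids and $K^2$ for adaptive search, and we have not optimized the constants. The upper bounds assume exact solutions. The lower bounds are proved for the hinge loss, and they count trainings rather than running time. It is open whether a search designed for the logistic loss can be faster.

## Appendix A. Proof of Lemmas 1 and 2

We begin with two propositions. Write $a_i=\|x_i\|^2$, let $v_m$ be the degree-$m$ component of $v\in\mathcal F$, and put
$$\|v\|_*^2=\sum_me^{2m/K}\|v_m\|^2,\qquad [u,v]=\min\{\|u\|_*\|v\|,\ \|u\|\|v\|_*\}.$$

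**Proposition 9.** $\|w_\gamma\|_*\le3B_\gamma$.

*Proof.* The degrees $m\le K$ contribute at most $e^2\|w_\gamma\|^2$ to $\|w_\gamma\|_*^2$. By (2), a degree $m>K\ge32R^2$ contributes at most
$$n^2C^2e^{2m/K}\frac{(4R^2)^m}{m!}\le n^2C^2\big(e^{17/16}/8\big)^m\le n^2C^2e^{-m}.$$
These terms sum to at most $n^2C^2e^{-K}\le n^{-2}$, and $e^2+1<9$. ∎

**Proposition 10.** *Let $|\gamma-\gamma'|\le1/K$, let $\mu$ be any coefficient vector, $u=\sum_i\mu_i\phi_\gamma(x_i)$ and $v\in\mathcal F$. Put*
$$M_j=\sum_i\mu_ie^{-\gamma a_i}a_i^j\,\langle v,\psi_{\gamma'}(x_i)\rangle .$$
*Then $M_0=\sum_m(\gamma'/\gamma)^{m/2}\langle u_m,v_m\rangle$, and for all integers $j,p\ge0$,*
$$|M_j|\le\sqrt{\min\{n,d^j\}}\;j!\,(2K)^j\,[u,v],\tag{4}$$
$$\sum_i\mu_ia_i^p\langle v,\phi_{\gamma'}(x_i)\rangle=\sum_{j\ge0}\frac{(\gamma-\gamma')^j}{j!}M_{j+p}.\tag{5}$$
*If all $a_i$ are equal, the square root in (4) can be replaced by 1.*

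*Proof.* Put $\nu_i=\mu_ie^{-\gamma a_i}$, so that $u=\sum_i\nu_i\psi_\gamma(x_i)$. This gives the formula for $M_0$. Identity (5) is the Taylor expansion of $e^{(\gamma-\gamma')a_i}$.

For (4), consider the matrix
$$A_m=\sum_i\nu_i\langle v_m,x_i^{\otimes m}\rangle\;x_i^{\otimes j}(x_i^{\otimes j})^\top .$$
We have $M_j=\sum_m\sqrt{(2\gamma')^m/m!}\,\operatorname{tr}A_m$. The rank of $A_m$ is at most $r=\min\{n,d^j\}$, so $|\operatorname{tr}A_m|\le\sqrt r\|A_m\|_F$. Also, $A_m$ is the contraction of $\sum_i\nu_ix_i^{\otimes(m+2j)}$ with $v_m$, so
$$\|A_m\|_F\le\sqrt{(m+2j)!/(2\gamma)^{m+2j}}\;\|u_{m+2j}\|\,\|v_m\| .$$
Now use $(\gamma'/\gamma)^{m/2}\le e^{m/(2K)}$ and
$$\sqrt{(m+2j)!/m!}\le(m+2j)^j\le j!\,(2K)^je^{(m+2j)/(2K)}.$$
Since $e^{1/K}\le2\gamma$, we obtain
$$|M_j|\le\sqrt r\,j!\,(2K)^j\sum_me^{m/K}\|u_{m+2j}\|\|v_m\| ,$$
and the Cauchy–Schwarz inequality gives (4). If all $a_i$ equal $a$, then $M_j=a^jM_0$ with $a\le2K$ and $|M_0|\le[u,v]$. ∎

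In the next two proofs, $w,\mu,B$ and $f_i=f_\gamma(x_i)$ refer to the solution at $\gamma$, and primed symbols refer to the solution at $\gamma'$. By (2) and convexity,
$$S_i:=-(\mu_i'-\mu_i)(f'_i-f_i)\ge0\quad\text{for every }i.\tag{6}$$

*Proof of Lemma 1.* Let $h=|\gamma-\gamma'|$. We have $|(\gamma'/\gamma)^{m/2}-1|\le hKe^{m/K}$ and $\min\{n,d^j\}\le D^j$. Hence (4) and (5) give, for any coefficients $\zeta$ and $u=\sum_i\zeta_i\phi_\gamma(x_i)$,
$$\Big|\sum_i\zeta_i\langle v,\phi_{\gamma'}(x_i)\rangle-\langle u,v\rangle\Big|\le\Big(hK+\sum_{j\ge1}(2K\sqrt Dh)^j\Big)[u,v]\le5K\sqrt Dh\,[u,v].\tag{7}$$

Put $\delta=15K\sqrt DhB$, $\bar w=\sum_i\mu_i\phi_{\gamma'}(x_i)$ and $z=w'-\bar w$. Taking $\zeta=\mu$ in (7) and using Proposition 9 gives $\|\bar w-w\|\le\delta$. Exchanging the two widths and taking $\zeta=\mu'-\mu$ and $v=w$ gives
$$\Big|\sum_i(\mu'_i-\mu_i)f_i-\langle z,w\rangle\Big|\le\delta\|z\| .$$
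Since $\sum_i(\mu_i'-\mu_i)f_i'=\langle z,w'\rangle$, inequality (6) yields $\langle z,w'-w\rangle\le\delta\|z\|$. Therefore
$$\|z\|^2=\langle z,w'-w\rangle+\langle z,w-\bar w\rangle\le2\delta\|z\|,$$
and $\|w'-w\|\le3\delta$. By (1), a score changes by at most $3\delta+RhB\le46K\sqrt DhB$. For inputs of equal norm, the same argument applies with $D=1$. ∎

*Proof of Lemma 2.* Since $\sum_i\mu_if_i=\|w\|^2$, the quantity $Q=Q(\gamma,\gamma')$ satisfies
$$Q=\|w-w'\|^2+\sum_iS_i,\tag{8}$$
which proves the first claim.

Now let $0<h=\gamma'-\gamma\le1/(4K)$, and put
$$J=\sum_ia_i(\mu'_if_i-\mu_if'_i).$$
Let $M_j$ be the quantities of Proposition 10 for $(u,v)=(w,w')$, and let $M'_j$ be those with the two widths and solutions exchanged. Both are at most $3\sqrt n\,j!\,(2K)^jBB'$ in absolute value. By (5),
$$J=\sum_{j\ge0}\frac{h^j}{j!}\big(M'_{j+1}-(-1)^jM_{j+1}\big),$$
$$Q-hJ=-2\langle w,w'\rangle+\sum_{j\ge0}\frac{(1-j)h^j}{j!}\big(M'_j+(-1)^jM_j\big).$$

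In the last sum the term $j=1$ vanishes. The term $j=0$, together with $-2\langle w,w'\rangle$, equals
$$\sum_m\Big(2\cosh\big(\tfrac m2\ln\tfrac{\gamma'}\gamma\big)-2\Big)\langle w_m,w_m'\rangle .$$
Its coefficients lie between 0 and $(hK)^2e^{m/K}$, so its absolute value is at most $3(hK)^2BB'$. For the remaining series, put $x=2Kh\le1/2$ and use $\sum_{j\ge2}(j-1)x^j\le4x^2$ and $\sum_{j\ge0}(j+1)x^j\le4$. This gives
$$|Q-hJ|\le100\sqrt nK^2h^2BB',\qquad |J|\le48\sqrt nKBB'.\tag{9}$$

Next we show that $J$ is nearly the increment of the potential
$$\Psi(\gamma)=\sum_ia_i\big(\mu_if_i+2C\ell_i(f_i)\big).$$
By convexity, $C\ell_i(f_i')-C\ell_i(f_i)=-\bar\mu_i(f_i'-f_i)$ for some $\bar\mu_i$ between $\mu_i$ and $\mu_i'$. Thus
$$\Psi(\gamma')-\Psi(\gamma)-J=\sum_ia_i(\mu_i+\mu'_i-2\bar\mu_i)(f'_i-f_i).$$
By (6) and (8), the absolute value of the right side is at most $R^2\sum_iS_i\le R^2Q$. Since $hR^2\le1/2$, combining this with (9) gives
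$$\Big|\Psi(\gamma')-\Psi(\gamma)-\frac Qh\Big|\le\frac Q{2h}+100\sqrt nK^2hBB'.\tag{10}$$

Apply (10) to each consecutive pair of widths and sum. The left side of (3) is then at most
$$2\big(\Psi(\gamma_T)-\Psi(\gamma_0)\big)+200\sqrt nK^2Hb^2 .$$
Applying (10) to the pair $\gamma_0,\gamma_T$ gives the first inequality in (3). The second follows from $HK\le1/4$, because (9) gives $Q(\gamma_0,\gamma_T)/H\le73\sqrt nKb^2$. ∎

## Appendix B. Proof of Theorem 8

We first analyze an SVM whose kernel is the product of a linear and a Gaussian kernel. We then realize it with the Gaussian kernel alone. Notation introduced here is local to this appendix.

### B.1 An auxiliary problem

**Parameters.** Let $q\ge100$ be a prime, $G=\lfloor q/7\rfloor$, and $g\ge1$ an integer with $h:=g/G\le q^{-1/2}$. Put
$$\sigma=10^{-3},\quad c=\sigma/G,\quad\beta=q^{-1/2},\quad\tau=\tfrac23\sigma h\sqrt q,\quad L=\tau/(4c).$$
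Then $7\sigma\le qc\le8\sigma$, $\tau\le\sigma$ and $4qgc\beta=6\tau$.

**Directions.** Identify $\mathbb C^q$ with $\mathbb R^{2q}$. For $s,b\in\mathbb Z_q$, let
$$v_{s,b}=q^{-1/2}\big(e^{2\pi\mathrm i(sr^2+br)/q}\big)_{r\in\mathbb Z_q}.$$
For each $s$ these vectors form an orthonormal basis of $\mathbb C^q$. By the quadratic Gauss sum, vectors with different $s$ have inner product of modulus $q^{-1/2}$ [14].

Call the $4q$ vectors $\{\pm v_{s,b},\pm\mathrm iv_{s,b}\}_b$ a *block*. There are $q$ blocks. For a vector $u$ in any block, the real inner products satisfy
$$\sum_{u'\text{ in one block}}\langle u,u'\rangle^2=2,\qquad\sum_{u'\text{ in all blocks}}\langle u,u'\rangle^4\le4.\tag{11}$$

**Radii.** Let $a_0\in(0.6,0.625)$ solve $a_0e^{-a_0}=\frac38e^{-1/8}$, and define
$$P_j(\gamma)=e^{-(a_0-1/8)(\gamma-1)}+\frac{8h}3\sum_{i=1}^ja_ie^{-(a_i-1/8)\gamma}$$
recursively as follows. Start from $\gamma_1=1$, which solves $P_0=1$. As long as $\gamma_j\le2$, put $a_j=1/(2\gamma_j)$ and let $\gamma_{j+1}$ solve $P_j=1$.

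We have
$$P_j(\gamma_j)-1=\frac{4h}{3\gamma_j}e^{\gamma_j/8-1/2}\in[h/2,h].$$
All decay rates in $P_j$ lie in $[1/8,1/2]$, so $1/8\le-P_j'\le1$ on $[\gamma_j,\gamma_{j+1}]$. If $N$ is the last index with $\gamma_N\le2$, it follows that
$$h/2\le\gamma_{j+1}-\gamma_j\le8h,\qquad 1/(8h)\le N\le3/h .$$
The purpose of this recursion is the following near-cancellation. For $1\le j\le N$ and $\gamma\in[\gamma_j,\gamma_{j+1}]$,
$$F_j(\gamma):=Ga_0e^{-\gamma a_0}-\tfrac38Ge^{-\gamma/8}+g\sum_{i=1}^ja_ie^{-\gamma a_i}=\tfrac38Ge^{-\gamma/8}\big(P_j(\gamma)-1\big)\in\big[0,\tfrac38g\big].\tag{12}$$

**Examples.** An example is a pair $(t,x)\in\mathbb R^{N+3}\times\mathbb R^{2q}$. The first factor has an orthonormal basis $\mathbf e_{\rm c},\mathbf e_{\rm o},\mathbf e_0,\dots,\mathbf e_N$, where c stands for clock and o for output. The set $\mathcal S_0$ consists of the following groups.

| Group | Points $x$ | Vector $t$ |
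|---|---|---|
| inner shell | $3G$ blocks, scaled to $\lVert x\rVert^2=1/8$ | $-\mathbf e_{\rm c}$ |
| outer shell | $G$ blocks, scaled to $\lVert x\rVert^2=a_0$ | $\mathbf e_{\rm c}$ |
| shell $i$, for $1\le i\le N$ | $g$ blocks, scaled to $\lVert x\rVert^2=a_i$ | $\mathbf e_{\rm c}+\beta(\mathbf e_i-\mathbf e_{i-1})$ |
| ballast | $5q^2$ copies of $0$ | $-\mathbf e_{\rm c}$ |
| anchors | $20q^2$ copies of $0$ | $\mathbf e_{\rm c}/\sqrt e$ |

No block is used twice, which is possible because $4G+Ng\le7G\le q$. For $1\le j<N$, the set $\mathcal S_j$ is $\mathcal S_0$ together with one *extra example*,
$$x=0,\qquad t=L(\mathbf e_{\rm o}-\mathbf e_j)+(1+L\tau)\,\mathbf e_{\rm c}/\sqrt e .$$
Each set has at most $30q^2$ examples.

With $\Phi(t,x)=\sqrt\gamma\,t\otimes\phi_\gamma(x)$, the auxiliary problem is
$$\min_V\ \frac12\|V\|^2+c\sum_p\big(1-\langle V,\Phi(t_p,x_p)\rangle\big)_+ .\tag{13}$$
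Its dual maximizes $\sum_p\alpha_p-\frac12\|V\|^2$ over $\alpha_p\in[0,c]$, where $V=\sum_p\alpha_p\Phi(t_p,x_p)$. The margin of an example $(t,x)$ is $\langle t,W(x)\rangle$, where
$$W(x)=\gamma\sum_p\alpha_pk_\gamma(x_p,x)\,t_p .$$
The multipliers are optimal exactly when $\alpha_p=c$ at margins below 1 and $\alpha_p=0$ at margins above 1.

For $1\le j<N$, put
$$I_j=(\gamma_j-h/4,\ \gamma_{j+1}+h/4),\qquad\bar\gamma_j=(\gamma_j+\gamma_{j+1})/2 .$$
Every width lies in at most two of the windows $I_j$.

**Proposition 11.** *For each of these sets and all $\gamma\in[1,2]$, the solution of (13) has $W_{\rm c}(0)=\sqrt e$. Moreover:*

*(a) For $\mathcal S_0$, we have $W_{\rm o}\equiv0$. Also $W_j(0)\le0$ for $\gamma\notin I_j$, and $W_j(0)\ge2\tau$ at $\bar\gamma_j$.*

*(b) For $\mathcal S_j$, we have $W_{\rm o}(0)\ge\tau/4$ at $\bar\gamma_j$.*

*(c) For both $\mathcal S_0$ and $\mathcal S_j$, we have $\|V\|=O(1)$ at $\bar\gamma_j$.*

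*Proof.* Fix $\gamma$. Set $\alpha=c$ on the inner shell, the outer shell, the ballast, and every shell $i$ with $\gamma_i\le\gamma-h/4$. Set $\alpha=0$ on every shell $i$ with $\gamma_i\ge\gamma+h/4$.

The remaining multipliers belong to the anchors, the extra example if present, and at most one shell, which we call free. Maximize the dual over them, so that they satisfy their optimality conditions. By concavity we may take the maximizer to be invariant under $x\mapsto-x$. We show that the prescribed multipliers satisfy their conditions too.

*Step 1: the value at the origin.* Let $A$ be the total multiplier of the anchors. In $W_{\rm c}(0)/\gamma$, the shells contribute at most $4q^2c$ in absolute value. The extra example contributes between 0 and $c+\tau^2/4\le q^2c$, and the ballast contributes $-5q^2c$. Hence
$$A/\sqrt e-9q^2c\le W_{\rm c}(0)/\gamma\le A/\sqrt e .$$
If $W_{\rm c}(0)>\sqrt e$, then $A=0$, which forces $W_{\rm c}(0)\le0$. If $W_{\rm c}(0)<\sqrt e$, then $A=20q^2c$, which forces $W_{\rm c}(0)\ge3q^2c\ge21\sigma q>\sqrt e$. Both are contradictions, so $W_{\rm c}(0)=\sqrt e$.

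*Step 2: the margins on the shells.* By symmetry, only the even part of the kernel contributes to $W$. For points with squared norms $a,a'$ and cosine $\theta$, this part is
$$e^{-\gamma(a+a')}\cosh\big(2\gamma\sqrt{aa'}\,\theta\big)=k^{(0)}+k^{(2)}+k^{(4)} .$$
Here $k^{(0)}=e^{-\gamma(a+a')}$, $k^{(2)}=2\gamma^2aa'e^{-\gamma(a+a')}\theta^2$, and $k^{(4)}$ collects the higher powers of $\theta$. The coefficients are nonnegative and sum to at most 1. Thus $0\le k^{(2)}+k^{(4)}\le\theta^2$ and $0\le k^{(4)}\le\theta^4$.

Let $x$ be a point of any shell, with $\|x\|^2=a$. By Step 1, the term $k^{(0)}$ contributes exactly $e^{1/2-\gamma a}$ to $W_{\rm c}(x)$.

To bound the other terms, choose $l$ with $\gamma\in[\gamma_l,\gamma_{l+1})$. Compare $\alpha$ with the reference multipliers that are $c$ on the inner shell, the outer shell and the shells $i\le l$, and 0 on the shells $i>l$. Among the shells, the two differ only on the free one. By (11) and (12), the contributions to $W_{\rm c}(x)$ are bounded in absolute value as follows:

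- the reference multipliers through $k^{(2)}$ give $4\gamma^3ae^{-\gamma a}cF_l(\gamma)\le3cg$;
- the reference multipliers through $k^{(4)}$ give at most $4\gamma c\le8cg$;
- the correction on the free shell gives at most $2\gamma cg\le4cg$.

Therefore $|W_{\rm c}(x)-e^{1/2-\gamma a}|\le15cg=15\sigma h$.

For $0\le i\le N$, the shells contribute to $W_i(x)$ a difference of two numbers in $[0,6\gamma\tau]$. The extra example contributes at most $\gamma cL\le\tau/2$ in absolute value. So $|W_i(x)|\le13\tau$, and these coordinates change a shell margin by at most $26\beta\tau\le18\sigma h$.

Every margin on shell $i$ is thus within $0.04h$ of $e^{1/2-\gamma a_i}=e^{a_i(\gamma_i-\gamma)}$. If the shell is not free, this number differs from 1 by at least $1-e^{-h/16}>0.05h$, with the sign of $\gamma_i-\gamma$. The margins on the outer shell are at most $e^{-0.1}+0.04<1$, and those of the inner shell and the ballast are negative. All optimality conditions hold, so $\alpha$ is optimal.

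*Step 3: claims (a) and (b).* No example of $\mathcal S_0$ involves $\mathbf e_{\rm o}$, so $W_{\rm o}\equiv0$. Outside $I_j$, the multipliers on shells $j$ and $j+1$ are all 0 or all $c$. Then $W_j(0)$ is either 0 or $6\gamma\tau(e^{-\gamma a_j}-e^{-\gamma a_{j+1}})<0$.

At $\bar\gamma_j$ no shell is free. Shell $j$ has multipliers $c$ and shell $j+1$ has multipliers 0, so the shells contribute $6\gamma\tau e^{-\gamma a_j}\ge6\tau/e>2\tau$ to $W_j(0)$. This proves (a).

For $\mathcal S_j$ at $\bar\gamma_j$, we get $W_j(0)>3\tau/2$ and $W_{\rm o}(0)\le\tau/2$. The margin of the extra example is
$$1+L\big(W_{\rm o}(0)-W_j(0)+\tau\big),\tag{14}$$
which is below 1. Its multiplier is therefore $c$, and $W_{\rm o}(0)=\gamma cL\ge\tau/4$.

*Step 4: claim (c).* Split $\|V\|^2=\gamma\sum_{p,p'}\alpha_p\alpha_{p'}\langle t_p,t_{p'}\rangle k_\gamma(x_p,x_{p'})$ according to the three kernel terms.

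The term $k^{(0)}$ gives $\|W(0)\|^2/\gamma$. The coordinates c, o, $0$ and $j$ of $W(0)$ are $O(1)$, and those with $i>j$ vanish. Those with $1\le i<j$ have the same sign, and their sum telescopes to $O(\tau)$. So this term is $O(1)$.

At $\bar\gamma_j$ the multipliers are constant on each block. By (11), the term $k^{(2)}$ gives
$$16\gamma^3qc^2\Big\|\sum ae^{-\gamma a}\,t\Big\|^2,$$
where the sum runs over the blocks with multiplier $c$. The clock coordinate of the sum is $F_j(\bar\gamma_j)\in[0,g]$. At most $N+1\le q$ other coordinates are nonzero, and each is at most $\beta g$ in absolute value. So this term is $O(qc^2g^2)=O(qh^2)=O(1)$.

By (11) and $|\langle t_p,t_{p'}\rangle|\le2$ on the shells, the term $k^{(4)}$ gives at most $32\gamma q^2c^2=O(1)$. ∎

### B.2 Adaptation to the Gaussian kernel

Replace each example $(t,x)$ by the two training instances
$$\big((\eta t,x),+1\big),\qquad\big((-\eta t,x),-1\big),$$
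and put $C=c/(4\eta^2)$. Here $\eta=q^{-A_0}$ for a large absolute constant $A_0$. Since $\|t\|=O(q)$, this gives at most $60q^2$ instances in the unit ball, in dimension $2q+N+3\le3q$. Denote by $\mathcal T_j$ the training set obtained from $\mathcal S_j$.

Scores and norms do not depend on the choice of feature map, so we use $\phi_\gamma(u)\otimes\phi_\gamma(x)$ for the input $(u,x)$. The training set is invariant under $(u,x,y)\mapsto(-u,x,-y)$. By uniqueness, $w_\gamma$ has only components of odd degree in $u$. Hence $\hat V=\sqrt2\,\eta\,w_\gamma$ solves (13) with $\Phi$ replaced by
$$\hat\Phi(t,x)=\frac{\phi^{\rm odd}_\gamma(\eta t)\otimes\phi_\gamma(x)}{\sqrt2\,\eta},\qquad\|\hat\Phi(t,x)-\Phi(t,x)\|=O(\eta^2\|t\|^3),$$
where $\phi_\gamma^{\rm odd}$ keeps the odd degrees of $\phi_\gamma$.

By their dual expansions, both $V$ and $\hat V$ have norm $q^{O(1)}$. At these two points the two objectives differ by at most $\eta^2q^{O(1)}$. Strong convexity now gives
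$$\|\hat V-V\|\le\eta\,q^{O(1)},$$
uniformly in $\gamma$ and $j$, with an exponent independent of $A_0$. Both $\tau$ and $L\tau$ are at least $q^{-O(1)}$, so for large $A_0$ these errors are negligible against them. We obtain two facts.

**Fact 1.** *For $\gamma\notin I_j$, the training sets $\mathcal T_j$ and $\mathcal T_0$ have exactly the same solution.*

By (14) and Proposition 11(a), the auxiliary solution for $\mathcal S_0$ gives the extra example a margin of at least $1+L\tau$. The solution for $\mathcal T_0$ therefore gives both extra instances a margin above 1. Adding nonnegative loss terms that vanish at the minimizer does not change the minimizer.

**Fact 2.** *Let $\|t\|\le2$ and $|\langle t,W(0)\rangle|\ge\tau/8$. Then $f_\gamma(t/2,0)$ has the sign of $\langle t,W(0)\rangle$. If also $\|V\|=O(1)$ as in Proposition 11(c), then $|f_\gamma(t/2,0)|\ge c_1h\sqrt q\,B_\gamma$ for an absolute constant $c_1>0$.*

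Indeed, $\sqrt2\,\eta f_\gamma(t/2,0)$ is within $\|\hat V-V\|$ of $e^{-\gamma\|t\|^2/4}\langle t,W(0)\rangle/\sqrt2$, and $\sqrt2\,\eta B_\gamma\le\max\{\|\hat V\|,1\}$.

*Proof of Theorem 8.* By Bertrand's postulate, choose a prime $q=\Theta(\kappa^2)$ with $60q^2\le n$ and $3q\le d$. Put $g=\lceil G\rho/(c_1\sqrt q)\rceil$, so that $c_1h\sqrt q\ge\rho$. Since $\rho\ge1/\kappa$, we have $h=O(\rho/\kappa)$ and $N=\Omega(\kappa/\rho)$. The requirements $q\ge100$ and $h\le q^{-1/2}$ hold when $\rho_0$ is small enough.

(i) Use the single validation instance $((t/2,0),+1)$ with $t=\mathbf e_{\rm o}-\tau\mathbf e_{\rm c}/(8\sqrt e)$. Then $\langle t,W(0)\rangle=W_{\rm o}(0)-\tau/8$. By Proposition 11 and the two facts, the training set $\mathcal T_j$ has
$$E_v^\rho(\bar\gamma_j)=0,\qquad E_v(\gamma)=1\ \text{ for all }\gamma\notin I_j .$$

Fix the random choices of a search that uses at most $T$ trainings, and run it on $\mathcal T_0$. The widths it trains at and the width it returns meet at most $2(T+1)$ windows. For every other $j$, Fact 1 shows that the run on $\mathcal T_j$ is identical, and so it fails. For uniformly random $j$, the success probability is therefore at most $2(T+1)/(N-1)$. Hence $T=\Omega(\kappa/\rho)$.

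(ii) Use the training set $\mathcal T_0$. For each $j$, take the single validation instance $((t/2,0),+1)$ with $t=\mathbf e_j-\tau\mathbf e_{\rm c}/\sqrt e$, so that $\langle t,W(0)\rangle=W_j(0)-\tau$. By Proposition 11 and Fact 2, again $E^\rho_v(\bar\gamma_j)=0$ and $E_v=1$ outside $I_j$. The list must meet every window, so it has at least $(N-1)/2$ members. ∎
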